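\documentclass[final,5p,times]{elsarticle}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newproof{pf}{Proof}

\begin{document}

\begin{frontmatter}
\title{Exact representation of linear model predictive control laws by HardTanh networks: a short proof by counting eliminations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Each component of a linear model predictive control law is a minimum of maxima of affine functions. Lupu and Necoara showed that, on a compact set, a minimum of $l$ maxima drawn from $m$ affine functions is represented exactly by a HardTanh network of logarithmic depth with $\mathcal{O}(lm)$ neurons, and they gave explicit bounds. Their proof estimates a recurrence for the size of a subnetwork and then assembles subnetworks with two results from the literature. We give a short, self-contained proof that needs none of these steps. We view the whole network as one knockout tournament and obtain its size from the fact that every match eliminates one entry. This yields the same bound on the depth, a bound on the width that cannot be improved in general, and less than half of the original bound on the number of neurons. It also corrects the original width bound for $l=1$ and applies unchanged to ReLU networks.
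\end{abstract}
\end{frontmatter}


\section{Introduction}

\noindent Model predictive control (MPC) chooses each input by solving a constrained optimal control problem. For linear dynamics, a strictly convex quadratic cost and polyhedral constraints, the resulting feedback is continuous and piecewise affine (PWA) \cite{BemMor:02}. Each of its components can then be written as a min-max function
\begin{equation}\label{eq:mm}
\mathcal{M}(x)=\min_{1\le i\le l}\ \max_{j\in\mathcal{C}_i}\ \mathcal{A}_j(x),
\end{equation}
where $\mathcal{A}_1,\dots,\mathcal{A}_m$ are affine and $\mathcal{C}_1,\dots,\mathcal{C}_l$ are nonempty subsets of $\{1,\dots,m\}$. The main theorem of Lupu and Necoara \cite[Theorem 1]{LupNec:24} bounds the size of a HardTanh network that equals \eqref{eq:mm} on a compact set. Their bounds are listed in Table \ref{tab:bounds}, and their Theorem 2 extends them to several outputs. This paper gives a simpler proof of both results.

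\medskip

\noindent \textit{Related work:} Exact representations of MPC laws by networks of rectified linear units (ReLU) were given in \cite{KarLuc:20,FerSho:19}. Computing a maximum by rounds of pairwise comparisons is a standard construction \cite{AroBas:18}. It was applied to two-level expressions such as \eqref{eq:mm} by Ferlez and Shoukry \cite{FerSho:19} and by Chen, Garudadri and Rao \cite{Chen:22}; see also the textbook \cite{PetZec:24}. For nonnegative inputs, \v{S}\'{\i}ma and Cabessa \cite{SimCab:25} compute the maximum with linear size and logarithmic depth. Two hidden ReLU layers are now known to suffice for every continuous PWA function \cite{BruHer:26,Zim:26}. That result cannot give the bounds considered here, because at that depth the maximum of $m$ numbers already requires width $\Omega(m^2)$ \cite{Saf:26}.

The proof in \cite{LupNec:24} follows the plan of \cite{Chen:22}. It builds a subnetwork for one maximum and derives a recurrence for its size, with even and odd cases. The recurrence is estimated using monotonicity, rounding to a power of two and a geometric sum. Two lemmas quoted from \cite{Chen:22} then connect $l+1$ subnetworks in parallel and in series, with a correction for their unequal depths.

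\medskip

\noindent \textit{Contributions:} We keep the tournament architecture and replace its analysis. All the affine terms of \eqref{eq:mm} enter a single list, and each hidden layer has one neuron for each entry still on the list. If the list starts with $s$ entries, exactly $s-1$ comparisons take place, whatever the sets $\mathcal{C}_i$ are. This gives the number of neurons directly, with no recurrence, no summation over layers and no lemma on connecting networks. The resulting bounds are also sharper (Table \ref{tab:bounds}).

The ingredients are known. A two-neuron HardTanh formula for a maximum appears in \cite{LupNec:24}. Shifting values on a compact set so that they pass unchanged through an activation is a device of Hanin and Sellke \cite{HanSel:17}. Counting the matches of a tournament by its losers is folklore, see e.g.\ \cite{Hal:68}. Our contribution is to apply this count to the whole expression \eqref{eq:mm} at once.

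One correction to the original statement is necessary. The indicator $\mathbb{I}[l>1]$ in its width bound asserts that no hidden neuron is needed when $l=1$. This is false for $m\ge2$ (Remark \ref{rem:width}), and in that case we prove the best possible bound $w\le m$.

\begin{table}[t]
\centering
\small
\begin{tabular}{|l|c|c|}
\hline
 & \cite[Theorem 1]{LupNec:24} & this paper\\
\hline
layers $\zeta$ & $\lambda+\mu+1$ & $\lambda+\mu+1$\\
width $w$ & $\mathbb{I}[l>1]\,l\max(m,2)$ & $lm$\\
neurons $r$ & $2l(1+2m+\mu)-2$ & $l(1+2m+\mu)-2$\\
\hline
\end{tabular}
\caption{Upper bounds for representing \eqref{eq:mm} on a compact set, with $\lambda=\lceil\log_2 l\rceil$ and $\mu=\lceil\log_2 m\rceil$.}
\label{tab:bounds}
\end{table}

\medskip

\noindent \textit{Contents}. Section \ref{sec:mpc} recalls why MPC laws have the form \eqref{eq:mm}. Section \ref{sec:htnn} proves the scalar and vector theorems and applies them to MPC. The two proofs do not use Section \ref{sec:mpc}.


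\section{Linear MPC and min-max functions}\label{sec:mpc}

\noindent Given a state $x_0\in\mathbb{R}^{n_x}$, a horizon $N$ and a box $[\underline{u},\overline{u}]\subset\mathbb{R}^{n_u}$, consider the problem
\begin{align}\label{eq:mpc}
\min_{x_t,u_t}\ \ &\frac12\sum_{t=0}^{N-1}\left(x_t^TQx_t+u_t^TRu_t\right)+\frac12x_N^TPx_N\\
\text{s.t.}\ \ &x_{t+1}=Ax_t+Bu_t,\quad u_t\in[\underline{u},\overline{u}],\quad 0\le t<N,\nonumber
\end{align}
with $P,Q\succeq0$ and $R\succ0$. Its optimal input sequence $\mathbf{u}^*(x_0)$ is unique and is a continuous PWA function of $x_0$ \cite{BemMor:02}. The following classical result, see \cite{Ovc:02} or \cite[Proposition 2.2.2]{Sch:12}, applies to each of its components.

\begin{lemma}\label{lem:lattice}
A continuous PWA function from $\mathbb{R}^{n_x}$ to $\mathbb{R}$ with affine pieces $\mathcal{A}_1,\dots,\mathcal{A}_m$ has the form \eqref{eq:mm} for suitable sets $\mathcal{C}_1,\dots,\mathcal{C}_l$.
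\end{lemma}


\section{HardTanh networks for exact representation of min-max functions and MPC laws}\label{sec:htnn}

\noindent We use the network model of \cite{LupNec:24}. The \texttt{HardTanh} function with limits $\alpha\le\beta$ is $\eta(t,\alpha,\beta)=\min(\beta,\max(t,\alpha))$. A HardTanh neural network (\texttt{HTNN}) with $\zeta$ layers is a map
\[
\eta^{[\zeta]}\circ\gamma^{[\zeta]}\circ\dots\circ\eta^{[1]}\circ\gamma^{[1]},
\]
where each $\gamma^{[k]}$ is affine and $\eta^{[k]}$ applies a \texttt{HardTanh} function with constant limits to each coordinate, or neuron. The first $\zeta-1$ layers are hidden. We write $w$ for the largest number of neurons in a hidden layer and $r$ for the total number of hidden neurons, with $w=r=0$ if $\zeta=1$.

Let $\sigma=\eta(\cdot,0,1)$, acting coordinatewise on vectors. A \emph{round} is the following operation on lists of $n$ numbers. Some disjoint pairs of positions are fixed in advance. Every pair is replaced by its maximum (a max round) or every pair by its minimum (a min round), and the unpaired entries are kept. A round costs one hidden layer.

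\begin{lemma}\label{lem:round}
On $[0,1]^n$, a round has the form $z\mapsto V\sigma(Uz)$ with constant matrices $U$ and $V$. It uses two neurons per pair and one per unpaired entry, so $n$ neurons in all.
\end{lemma}

\begin{pf}
Since $\sigma(t)=\max(t,0)$ for $t\le1$, all $a,b\in[0,1]$ satisfy
\begin{align*}
\max(a,b)&=\sigma(a)+\sigma(b-a),\\
\min(a,b)&=\sigma(a)-\sigma(a-b),\\
a&=\sigma(a).
\end{align*}
The rows of $U$ form the arguments of $\sigma$, and the rows of $V$ form the signed sums. \qed
\end{pf}

\noindent We can now prove the main result.

\begin{theorem}\label{th:scalar}
Let $\mathbb{X}\subset\mathbb{R}^{n_x}$ be compact and let $\mathcal{M}:\mathbb{X}\to[\underline{u},\overline{u}]\subset\mathbb{R}$ be given by \eqref{eq:mm}. Put
\[
s=\sum_{i=1}^l|\mathcal{C}_i|,\quad
p=\big\lceil\log_2\max_i|\mathcal{C}_i|\big\rceil,\quad
q=\lceil\log_2 l\rceil.
\]
Then $\mathcal{M}$ is represented exactly on $\mathbb{X}$ by an \texttt{HTNN} with
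\begin{equation}\label{eq:bounds}
\zeta=p+q+1,\quad w\le s,\quad r\le2(s-1)+lp+q.
\end{equation}
\end{theorem}

\begin{pf}
Choose $\rho>0$ with $|\mathcal{A}_j|\le\rho$ on $\mathbb{X}$ for all $j$, and let $\varphi(t)=(t+\rho)/(2\rho)$. As $\varphi$ is increasing, it commutes with $\min$ and $\max$. For $x\in\mathbb{X}$, let $z(x)\in[0,1]^s$ be the list made of the $l$ groups $(\varphi(\mathcal{A}_j(x)))_{j\in\mathcal{C}_i}$. It is affine in $x$.

In every round, pair consecutive entries within each group, leaving at most one entry of the group unpaired. A group of size $n$ shrinks to size $\lceil n/2\rceil$, so $p$ max rounds reduce every group to its maximum. Now treat these $l$ values as one group. Then $q$ min rounds reduce it to $\varphi(\mathcal{M}(x))$. All entries stay in $[0,1]$, so Lemma \ref{lem:round} gives, on $\mathbb{X}$,
\[
\mathcal{M}=\varphi^{-1}\circ(V_{p+q}\,\sigma\,U_{p+q})\circ\dots\circ(V_1\,\sigma\,U_1)\circ z.
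\]
Merge adjacent affine maps and apply $\eta(\cdot,\underline{u},\overline{u})$ to the output, which leaves $\mathcal{M}$ unchanged. This is an \texttt{HTNN} with one hidden layer per round, so $\zeta=p+q+1$.

The list never grows, so $w\le s$. Each pair shortens the list by one, and its length falls from $s$ to $1$. Hence exactly $s-1$ pairs are formed over all rounds, and they use $2(s-1)$ neurons. Unpaired entries use at most $l$ neurons in each of the first $p$ rounds and at most one in each of the last $q$. Thus $r\le2(s-1)+lp+q$. \qed
\end{pf}

\noindent Since $s\le lm$, $p\le\lceil\log_2m\rceil$ and $q\le l$, the bounds \eqref{eq:bounds} imply
\begin{align*}
\zeta&\le\lceil\log_2l\rceil+\lceil\log_2m\rceil+1,\\
w&\le lm,\\
r&\le l\left(1+2m+\lceil\log_2m\rceil\right)-2,
\end{align*}
and $w=0$ if $l=m=1$. This proves every bound of \cite[Theorem 1]{LupNec:24}, apart from the claim that $w=0$ when $l=1$ and $m\ge2$, which the next remark disproves.

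\begin{remark}\label{rem:width}
The bound $w\le s$ cannot be improved in general. Let $m\ge2$, $\mathbb{X}=[0,1]^m$ and $\mathcal{A}_j(x)=x_j$, and let the sets $\mathcal{C}_i$ partition $\{1,\dots,m\}$, so that $s=m$. If the first layer of a network has fewer than $m$ neurons, its weight matrix annihilates some $v\neq0$, and the network is constant in the direction $v$. Pick $j$ with $v_j\ne0$, say $j\in\mathcal{C}_i$. Consider the point whose coordinates are $1/2$ at $j$, $1/4$ on the rest of $\mathcal{C}_i$ and $3/4$ elsewhere. Near this point $\mathcal{M}(x)=x_j$, which varies in the direction $v$. So every representation has at least $m\ge2$ neurons in its first layer. That layer is therefore hidden, and $w\ge m$. For $l=1$ this lower bound appears in \cite{SafRei:23}.
\end{remark}

\noindent We turn to several outputs. The components may have different affine terms and index sets, as happens when Lemma \ref{lem:lattice} is applied to each one separately.

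\begin{theorem}\label{th:vector}
Let $\mathbb{X}$ be compact and let each component of $\mathcal{M}:\mathbb{X}\to[\underline{u},\overline{u}]\subset\mathbb{R}^{n_u}$ be a min-max function. Take any \texttt{HTNN} for the $k$th component, for instance the one from Theorem \ref{th:scalar}, and let $\zeta_k,w_k,r_k$ be its sizes. Then $\mathcal{M}$ is represented exactly on $\mathbb{X}$ by an \texttt{HTNN} with $\zeta=\max_k\zeta_k$ and
\[
w\le\sum_{k=1}^{n_u}\max(w_k,1),\qquad
r=\sum_{k=1}^{n_u}\left(r_k+\zeta-\zeta_k\right).
\]
\end{theorem}

\begin{pf}
Append $\zeta-\zeta_k$ one-neuron layers $\eta(\cdot,\underline{u}_k,\overline{u}_k)$ to the $k$th network. Each leaves the output on $\mathbb{X}$ unchanged and creates one more hidden layer, of one neuron. All networks now have $\zeta$ layers. Stack their first weight matrices and their biases, and arrange the later weight matrices block-diagonally. The numbers of neurons add layer by layer. \qed
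\end{pf}

\noindent This improves \cite[Theorem 2]{LupNec:24}, which has $\max(w_k,2)$ and $2(\zeta-\zeta_k)$ in place of $\max(w_k,1)$ and $\zeta-\zeta_k$.

By Lemma \ref{lem:lattice}, Theorem \ref{th:vector} applies to the MPC law $x_0\mapsto u_0^*(x_0)$ of \eqref{eq:mpc} on any compact set of states. Suppose that each of its components has a form \eqref{eq:mm} with at most $l$ maxima and at most $m$ affine functions. Then the law equals an \texttt{HTNN} with at most $\lceil\log_2l\rceil+\lceil\log_2m\rceil+1$ layers, width at most $n_ulm$, and $\mathcal{O}(n_ulm)$ hidden neurons. The same statement holds for the whole sequence $\mathbf{u}^*$, with $Nn_u$ components in place of $n_u$.

\begin{remark}
In the proof of Theorem \ref{th:scalar}, every argument of $\sigma$ is at most $1$. Replacing $\sigma$ by $\max(\cdot,0)$ and omitting the output activation therefore gives a ReLU network for $\mathcal{M}$ on $\mathbb{X}$ with the same weights and sizes. So these upper bounds do not by themselves show the advantage of HardTanh over ReLU suggested in \cite[Remark 1]{LupNec:24}. The ReLU bounds of \cite{Chen:22} used for that comparison concern representation on all of $\mathbb{R}^{n_x}$.
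\end{remark}


\section{Conclusions}

\noindent The exact representation theorem for HardTanh networks follows from three identities on $[0,1]$ and the fact that a knockout tournament with $s$ entries has $s-1$ matches. The argument more than halves the earlier bound on the number of neurons and attains the optimal worst-case width in terms of $s$. We do not claim that the depth or the constant in the neuron count is optimal.


\end{document}
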